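\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\EV}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\T}{\mathcal{S}_A^r}
\newcommand{\m}{\mathfrak{m}}
\renewcommand{\Re}{\operatorname{Re}}

\title{\textbf{\Large A Short Derivation of the Exact Distribution of the Generalized Shiryaev--Roberts Stopping Time for Brownian Motion}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\small\noindent\textbf{Abstract:} The Generalized Shiryaev--Roberts (GSR) procedure is a rule for detecting the appearance of a drift in Brownian motion. Polunchenko (2016) expressed the pre- and post-change survival functions of its stopping time as series of Whittaker functions, using the eigenfunction expansion of a singular Sturm--Liouville problem. We give a short proof of both formulae, for every drift, threshold and headstart, that uses no expansion theorem, no contour integral and no eigenvalue asymptotics. The Laplace transform of the survival function is a quotient of entire functions of order less than one. A Liouville-type argument shows that such a quotient may be inverted pole by pole whenever the resulting series converges absolutely. That convergence follows from Green's identity and an elementary differential inequality.

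\medskip
\noindent\textbf{Keywords:} Entire functions; First passage times; Generalized Shiryaev--Roberts procedure; Laplace transform; Quickest change-point detection; Whittaker functions.\par}

\section{Introduction}

In quickest change-point detection one watches a random process and must decide, as the data arrive, whether its law has changed. A detection procedure is a stopping time. Its distribution when there is no change describes the false alarms, and its distribution when the change is present from the outset describes the detection delay. See Shiryaev (1978) for background.

In the Brownian version of the problem the observations satisfy
\[
dX_t=\mu\mathbf{1}_{\{t>\nu\}}\,dt+dB_t,\qquad X_0=0,
\]
where $B$ is standard Brownian motion, $\mu\neq0$ is known, and $\nu\in[0,\infty]$ is an unknown constant. Write $\Pr_\infty$ and $\Pr_0$ for the laws of $X$ when $\nu=\infty$ and $\nu=0$, and let $\Lambda_t\triangleq\exp\{\mu X_t-\mu^2t/2\}$ be their likelihood ratio. The Generalized Shiryaev--Roberts (GSR) procedure of Moustakides et al.\ (2011) adds a headstart to the rule of Shiryaev (1963) and Roberts (1966). For a threshold $A>0$ and a headstart $r\in[0,A]$, its statistic and stopping time are
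\begin{equation}\label{eq:def}
R_t^r\triangleq r\Lambda_t+\int_0^t\frac{\Lambda_t}{\Lambda_v}\,dv,
\qquad
\T\triangleq\inf\{t\ge0\colon R_t^r\ge A\}.
\end{equation}

Our subject is the pair of survival functions $\Pr_\infty(\T\ge t)$ and $\Pr_0(\T\ge t)$. Polunchenko (2016) found both in closed form, and his result is Theorem~\ref{thm:main} below. His derivation starts from the Kolmogorov forward equation and invokes the expansion theorem for singular Sturm--Liouville problems. The eigenfunctions are then selected by their boundary asymptotics, normalized with one table integral and integrated with another, and the eigenvalues are located by means of theorems on the zeros of Whittaker functions.

The other established route goes through the Laplace transform of the hitting time, which is a ratio of two values of one solution of an ordinary differential equation (Darling and Siegert, 1953). For the pre-change GSR statistic this ratio is written out in Polunchenko (2017). The work lies in inverting it. Kent (1980) factorized such transforms into canonical products and studied the resulting expansions in exponentials. Linetsky (2004) obtained the series for general diffusions from the spectral theorem, and Campolieti and Sui (2025) obtain it from the spectral expansion of the killed transition density. The general form \eqref{eq:series} of the answer is therefore well known. To justify it by moving the Bromwich contour, one would have to bound a Whittaker function of large complex index from below along contours that pass between its zeros.

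The proof below needs neither spectral theory nor such contour bounds. Lemma~\ref{lem:inv} shows that the formal residue series is correct \emph{as soon as it converges absolutely}. A crude bound on the residues is then enough, and it comes from a real-variable argument. Both regimes and all headstarts are treated at once, including the singular endpoint $r=0$.

Several ingredients are borrowed. Removing the poles of a transform and applying the Phragm\'en--Lindel\"of principle to the remainder is an old device, familiar from completeness theorems of Keldysh type (Gohberg and Krein, 1969, Chapter~V). Lemma~\ref{lem:inv} is an instance of it, and related inversion formulae for quotients of entire functions were given by Ferreiro-Castilla and Utzet (2009). The use of Green's identity to show that eigenvalues are real and simple is classical. The growth and the zeros of the Whittaker function in its second index were determined by Lagarias (2009) far more precisely than we need, and we prove the little that we use. The contribution here is the short argument that combines the lemma with the residue bound.

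Section~\ref{sec:prelim} sets the notation, lists the textbook facts we quote, and proves the inversion lemma. Section~\ref{sec:main} derives the survival functions. Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}

It\^o's formula applied to \eqref{eq:def} gives $dR_t^r=dt+\mu R_t^r\,dX_t$. Following Polunchenko (2016), we set $\theta=0$ under $\Pr_\infty$ and $\theta=1$ under $\Pr_0$, so that in both regimes
\begin{equation}\label{eq:sde}
dR_t^r=(1+\theta\mu^2R_t^r)\,dt+\mu R_t^r\,dB_t .
\end{equation}
We fix $\theta$ and write $\Pr$ and $\EV$ for the corresponding law and expectation. The process $(\mu^2/2)R^r_{2t/\mu^2}$ satisfies \eqref{eq:sde} with $\mu=\sqrt2$ and another Brownian motion. We therefore \emph{assume $\mu=\sqrt2$ in all proofs}. The general case follows on multiplying $r$, $A$ and $t$ by $\mu^2/2$.

The generator of \eqref{eq:sde} is then
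\[
\D f\triangleq x^2f''+(1+2\theta x)f'=\frac{(x^2\m f')'}{\m},
\qquad \m(x)\triangleq x^{2\theta-2}e^{-1/x}.
\]
Put $\langle f,g\rangle\triangleq\int_0^Afg\,\m\,dx$, without complex conjugation, and $\|f\|^2\triangleq\langle f,\bar f\rangle$. Note that $\|1\|<\infty$. Since $x^2\m(x)\to0$ as $x\to0+$, integration by parts gives Green's identity
\begin{equation}\label{eq:green}
\langle\D f,g\rangle-\langle f,\D g\rangle=A^2\m(A)\,[f'(A)g(A)-f(A)g'(A)],
\qquad f,g\in C^2[0,A].
\end{equation}

We quote the following about the Whittaker function $W_{\kappa,b}(z)$, $z>0$; see Olver et al.\ (2010, Sections 13.14--13.16). It is the solution of
\begin{equation}\label{eq:whit}
w''+\Bigl(-\frac14+\frac{\kappa}{z}\Bigr)w=\frac{b^2-1/4}{z^2}\,w
\quad\text{with}\quad w(z)\sim z^\kappa e^{-z/2}\ \text{ as } z\to+\infty.
\end{equation}
It is an even entire function of $b$, and it satisfies
\begin{gather}
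e^{z/2}W_{0,b}(z)=\frac1{\Gamma(b+1/2)}\int_0^\infty e^{-v}\,[v(1+v/z)]^{b-1/2}\,dv,\qquad \Re b>-1/2,\label{eq:Wint}\\
\frac{d}{dz}\bigl[z^{-1}e^{z/2}W_{1,b}(z)\bigr]=(1/4-b^2)\,z^{-2}e^{z/2}W_{0,b}(z).\label{eq:Wder}
\end{gather}

An entire function $g$ has \emph{order less than one} if $|g(s)|\le C\exp(|s|^\rho)$ for some $C$ and some $\rho<1$. We quote three facts about such functions; see Titchmarsh (1939, Sections 5.61 and 8.22--8.25).
\begin{itemize}
\item[(E1)] If $g(0)\ne0$, the zeros $\lambda_n$ of $g$ satisfy $\sum_n1/|\lambda_n|<\infty$ (Jensen's formula).
\item[(E2)] If the quotient of two such functions is entire, it has order less than one (Hadamard's factorization).
\item[(E3)] If such a function is bounded on a line, it is constant (the Phragm\'en--Lindel\"of principle in each half-plane, then Liouville's theorem).
\end{itemize}
The last two allow us to extend Heaviside's rule for inverting a rational Laplace transform.

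\begin{lemma}\label{lem:inv}
Let $u$ be bounded and right-continuous on $[0,\infty)$, and suppose that
\[
g(s)\int_0^\infty e^{-sv}u(v)\,dv=f(s),\qquad \Re s>0,
\]
where $f$ and $g$ are entire of order less than one, and all zeros $\lambda_n$ of $g$ are simple and negative. Then
\[
u(t)=\sum_n\frac{f(\lambda_n)}{g'(\lambda_n)}\,e^{\lambda_nt}
\]
for every $t\ge0$ at which the series converges absolutely.
\end{lemma}

\begin{proof}
Fix such a $t$, let $a_n$ be the $n$-th term of the series, and put
\[
H(s)\triangleq e^{st}\frac{f(s)}{g(s)}-\int_0^te^{s(t-v)}u(v)\,dv-\sum_n\frac{a_n}{s-\lambda_n}.
\]
The poles cancel, so $H$ is entire. For $\Re s\ge1$ the first two terms combine into $\int_0^\infty e^{-sv}u(t+v)\,dv$. Hence $H$ is bounded on that half-plane, and by dominated convergence
\begin{equation}\label{eq:limit}
sH(s)\to u(t)-\sum_na_n\qquad\text{as } s\to+\infty .
\end{equation}

For $\Re s\le1$, both $e^{st}$ and the integral over $[0,t]$ are bounded. Moreover,
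\[
\Bigl|\frac{g(s)}{s-\lambda_n}\Bigr|\le\max_{|w-s|\le2}|g(w)|.
\]
This is clear if $|s-\lambda_n|\ge1$, and otherwise it follows from the maximum principle on the disc $|w-\lambda_n|\le1$. So on both half-planes
\[
|g(s)H(s)|\le C\Bigl(|f(s)|+\max_{|w-s|\le2}|g(w)|\Bigr).
\]
Thus $gH$ has order less than one, and by (E2) so does $H$. By (E3), $H$ is constant. The constant is zero because the limit \eqref{eq:limit} is finite, and therefore the limit itself is zero.
\end{proof}

\section{The Main Result}\label{sec:main}

We apply Lemma~\ref{lem:inv} to $u(t)=\Pr(\T>t)$. The first three steps verify its hypotheses, and the fourth reads off the result.

\paragraph{Step 1: The Laplace transform.}
For $s\in\mathbb{C}$ choose $b$ with $b^2=s+1/4$ and $\Re b\ge0$, and define
\begin{equation}\label{eq:psi}
\psi_s(x)\equiv\psi_s^{(\theta)}(x)\triangleq x^{1-\theta}e^{1/(2x)}\,W_{1-\theta,b}(1/x),
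\qquad \Psi(s)\triangleq\psi_s(A).
\end{equation}
These are entire in $s$, since $W$ is even and entire in $b$. By \eqref{eq:whit}--\eqref{eq:Wder},
\begin{equation}\label{eq:rep}
\psi_s^{(1)}(x)=\frac1{\Gamma(b+1/2)}\int_0^\infty e^{-v}[v(1+xv)]^{b-1/2}\,dv,
\qquad
\psi_s^{(0)}(x)=1+s\int_0^x\psi_s^{(1)}(y)\,dy .
\end{equation}
In both regimes, therefore, $\psi_s$ is smooth on $[0,\infty)$, with $\psi_s(0)=1$ and $\psi_{\bar s}=\overline{\psi_s}$. Also $\psi_0\equiv1$.

With $z=1/x$ and $\kappa=1-\theta$ we have $\D=z^2\partial_z^2+(2\kappa z-z^2)\partial_z$. Since $\kappa^2=\kappa$, this operator sends $z^{-\kappa}e^{z/2}w$ to $z^{2-\kappa}e^{z/2}[w''+(-1/4+\kappa/z)w]$. Whittaker's equation \eqref{eq:whit} thus says that
\begin{equation}\label{eq:ode}
\D\psi_s=s\psi_s ,
\end{equation}
and by continuity this holds at $x=0$ as well.

For $x\in[0,A]$, the first integral in \eqref{eq:rep} has modulus at most
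\[
(1+A)^{|b|}\int_0^\infty e^{-v}v^{-1/2}(1+v)^{2|b|}\,dv .
\]
By Stirling's formula, this quantity and $1/|\Gamma(b+1/2)|$ are at most $\exp\{O(|b|\log|b|)\}$ as $|b|\to\infty$. Since $|b|\sim|s|^{1/2}$, in both regimes
\begin{equation}\label{eq:growth}
\max_{0\le x\le A}|\psi_s(x)|\le C\exp(|s|^{2/3}),\qquad s\in\mathbb{C}.
\end{equation}

Let $\Re s>0$. The statistic stays in $[0,A]$ up to time $\T$. By \eqref{eq:ode} and It\^o's formula, $e^{-st}\psi_s(R_t^r)$ stopped at $\T$ is a bounded martingale. Letting $t\to\infty$, and reading $e^{-s\T}$ as $0$ if $\T=\infty$, we get
\begin{equation}\label{eq:mgf}
\psi_s(r)=\Psi(s)\,\EV\bigl[e^{-s\T}\bigr].
\end{equation}
Equivalently,
\begin{equation}\label{eq:laplace}
\Psi(s)\int_0^\infty e^{-st}\,\Pr(\T>t)\,dt=\frac{\Psi(s)-\psi_s(r)}{s}.
\end{equation}
The right-hand side is entire because $\psi_0\equiv1$. By \eqref{eq:growth}, both it and $\Psi$ have order less than one.

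\paragraph{Step 2: The zeros of $\Psi$ are negative and simple.}
Let $\Psi(\lambda)=0$. Green's identity \eqref{eq:green} for $\psi_\lambda$ and $\psi_s$ reads
\begin{equation}\label{eq:key}
(\lambda-s)\langle\psi_\lambda,\psi_s\rangle=J_\lambda\Psi(s),
\qquad\text{where } J_\lambda\triangleq A^2\m(A)\,\psi_\lambda'(A).
\end{equation}
Taking $s=\bar\lambda$ gives $(\lambda-\bar\lambda)\|\psi_\lambda\|^2=0$, so $\lambda$ is real. It is negative, because $\Psi(0)=1$ and because \eqref{eq:mgf} with $r=0$ excludes positive zeros. Taking $s=0$ gives $J_\lambda=\lambda\langle\psi_\lambda,1\rangle$. Dividing \eqref{eq:key} by $\lambda-s$ and letting $s\to\lambda$ gives
\begin{equation}\label{eq:norm}
\|\psi_\lambda\|^2=-J_\lambda\Psi'(\lambda)=-\lambda\Psi'(\lambda)\,\langle\psi_\lambda,1\rangle .
\end{equation}
So the zero is simple, and by the Cauchy--Schwarz inequality
\begin{equation}\label{eq:cs}
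|\lambda\Psi'(\lambda)|\ge\|\psi_\lambda\|/\|1\|.
\end{equation}

\paragraph{Step 3: The residue series converges.}
In view of \eqref{eq:cs}, we need a lower bound on $\|\psi_\lambda\|$. We obtain it by showing that $\psi_\lambda$ cannot fall too quickly from its initial value $1$. Put
\[
\ell\triangleq-\lambda>0,\qquad \delta\triangleq\frac1{2\sqrt\ell},\qquad q\triangleq\psi_\lambda'+2\ell\psi_\lambda .
\]
Equation \eqref{eq:ode} at $x=0$ gives $\psi_\lambda'(0)=-\ell$, so $q(0)=\ell>0$. For as long as $q$ stays nonnegative, $\psi_\lambda(x)\ge e^{-2\ell x}$. If $q$ has a first zero $x$, then $\psi_\lambda'(x)=-2\ell\psi_\lambda(x)$, and \eqref{eq:ode} yields
\[
0\ge x^2q'(x)=\ell\,\psi_\lambda(x)\,(1+4\theta x-4\ell x^2).
\]
This forces $x\ge\delta$. Hence $\psi_\lambda\ge e^{-2\ell\delta}=e^{-\sqrt\ell}$ on $[0,\delta]$.

For all but finitely many zeros $\lambda$ we have $\delta\le\min\{1,A\}$. Then $\m\ge e^{-4\sqrt\ell}$ on $[\delta/2,\delta]$, and so
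\begin{equation}\label{eq:lower}
\|\psi_\lambda\|^2\ge\frac{e^{-6\sqrt\ell}}{4\sqrt\ell}\ge e^{-8\sqrt\ell}.
\end{equation}
Fix $t_0>0$. By \eqref{eq:growth}, \eqref{eq:cs} and \eqref{eq:lower}, uniformly in $r\in[0,A]$ and $t\ge t_0$,
\[
\Bigl|\frac{\psi_\lambda(r)}{\lambda\Psi'(\lambda)}\,e^{\lambda t}\Bigr|
\le C\exp\bigl(-\ell t_0+\ell^{2/3}+4\sqrt\ell\bigr)=O(1/\ell).
\]
By (E1), this is summable over the zeros of $\Psi$.

\paragraph{Step 4: The formulae.}
Lemma~\ref{lem:inv} applied to \eqref{eq:laplace} now gives
\begin{equation}\label{eq:series}
\Pr(\T>t)=-\sum_{\lambda\colon\Psi(\lambda)=0}\frac{\psi_\lambda(r)}{\lambda\Psi'(\lambda)}\,e^{\lambda t},
\qquad t>0,\quad r\in[0,A].
\end{equation}
The sum is continuous in $t>0$, so it also equals $\Pr(\T\ge t)$.

There are infinitely many zeros. Otherwise the lemma would give \eqref{eq:series} at $t=0$ too, where the left-hand side is $1$ for every $r<A$, while the finite sum tends to $0$ as $r\to A$.

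Next let $\lambda\in[-1/4,0)$. Then $b$ is real, and $\psi_\lambda^{(1)}>0$ by \eqref{eq:rep}. So for $\theta=1$ this interval contains no zero of $\Psi$. By \eqref{eq:rep} again, $\psi_\lambda^{(0)}$ is strictly decreasing, so if it vanishes at $A$ it is positive on $[0,A)$. Two such functions cannot be orthogonal, as \eqref{eq:key} requires for distinct zeros. So for $\theta=0$ the interval contains at most one zero.

It remains to change notation. Write $\xi=2b$, so that $\lambda=(\xi^2-1)/4$ and $d\lambda/db=\xi$. By \eqref{eq:psi},
\[
-\frac1\lambda=\frac4{1-\xi^2},
\qquad
\Psi'(\lambda)=A^{1-\theta}e^{1/(2A)}\;\frac{\partial_bW_{1-\theta,b}(1/A)\big|_{b=\xi/2}}{\xi},
\]
where at $\xi=0$ the last quotient stands for its limit $\frac12\partial_b^2W_{1-\theta,b}(1/A)|_{b=0}$. Substituting into \eqref{eq:series} and restoring $\mu$ completes the proof of the following theorem.

\begin{theorem}[Polunchenko, 2016]\label{thm:main}
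Let $\mu\ne0$ and $A>0$, and write $z_x\triangleq2/(\mu^2x)$. For $\theta\in\{0,1\}$ let $\Xi_\theta$ be the set of complex roots $\xi$ of
\[
W_{1-\theta,\xi/2}(z_A)=0,
\]
with $\xi$ and $-\xi$ identified. Then $\Xi_\theta$ consists of infinitely many imaginary roots $i\beta_{n,\theta}$, where $0<\beta_{1,\theta}<\beta_{2,\theta}<\cdots\to\infty$, and, for $\theta=0$ only, at most one real root $\alpha\in[0,1)$. For all $r\in[0,A]$ and $t>0$,
\begin{align}
\Pr_\infty(\T\ge t)&=4\,\frac rA\,e^{\frac1{\mu^2r}-\frac1{\mu^2A}}\,e^{-\frac{\mu^2t}8}
\sum_{\xi\in\Xi_0}e^{\frac{\mu^2t}8\xi^2}\,\frac{\xi}{1-\xi^2}\,
\frac{W_{1,\xi/2}(z_r)}{\partial_bW_{1,b}(z_A)\big|_{b=\xi/2}},\label{eq:pre}\\[4pt]
\Pr_0(\T\ge t)&=4\,e^{\frac1{\mu^2r}-\frac1{\mu^2A}}\,e^{-\frac{\mu^2t}8}
\sum_{\xi\in\Xi_1}e^{\frac{\mu^2t}8\xi^2}\,\frac{\xi}{1-\xi^2}\,
\frac{W_{0,\xi/2}(z_r)}{\partial_bW_{0,b}(z_A)\big|_{b=\xi/2}}.\label{eq:post}
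\end{align}
At $r=0$, the product $r^{1-\theta}e^{1/(\mu^2r)}W_{1-\theta,\xi/2}(z_r)$ stands for its limit $(2/\mu^2)^{1-\theta}$. If $\alpha=0$, the quotient $\xi/\partial_bW_{1,b}(z_A)|_{b=\xi/2}$ in that term stands for its limit $2/\partial_b^2W_{1,b}(z_A)|_{b=0}$, which is finite. With the prefactors multiplied in, both series converge absolutely and uniformly for $r\in[0,A]$ and $t\ge t_0$, for each $t_0>0$.
\end{theorem}

At $t=0$ both probabilities equal one by definition. The case $\alpha=0$ does occur, at $\mu^2A\approx10.24$; see Banerjee and Polunchenko (2023). It needed no separate argument above, because the zero of $\Psi$ is still simple in the variable $s$.

\begin{remark}\label{rem:density}
On the way to \eqref{eq:pre} and \eqref{eq:post}, Polunchenko (2016) also finds the density $p_\theta(x,t|r)$ of the measure $\Pr(R_t^r\in dx,\ \T\ge t)$. Our proof does not need this density, but the same lemma yields it for $t>0$.

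Take $\mu=\sqrt2$, and let $h$ be continuous with support in $[\varepsilon,A-\varepsilon]$ for some $\varepsilon>0$. Let $k_s$ be the solution of $(s-\D)k_s=h$ that vanishes on $[0,\varepsilon]$. On $[\varepsilon,A]$ this is a regular initial value problem, so $k_s(x)$ is entire in $s$. With $\omega=(1+|s|)^{1/2}$, Gr\"onwall's inequality for the vector $(\omega k_s,k_s')$ gives $|k_s|\le Ce^{C\omega}$. Put $u(t)=\EV[h(R_t^r);\,\T>t]$. By It\^o's formula, the Laplace transform of $u$ is $k_s(r)-k_s(A)\EV[e^{-s\T}]$, so by \eqref{eq:mgf}
\[
\Psi(s)\int_0^\infty e^{-st}u(t)\,dt=\Psi(s)k_s(r)-k_s(A)\psi_s(r),\qquad\Re s>0 .
\]
At a zero $\lambda$ of $\Psi$, identity \eqref{eq:green} gives $\langle\psi_\lambda,h\rangle=J_\lambda k_\lambda(A)$. By \eqref{eq:norm}, the coefficient of $e^{\lambda t}$ in Lemma~\ref{lem:inv} is therefore $\psi_\lambda(r)\langle\psi_\lambda,h\rangle/\|\psi_\lambda\|^2$. By \eqref{eq:growth}, \eqref{eq:lower} and (E1), the series
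\[
K_t(x,r)\triangleq\sum_{\lambda\colon\Psi(\lambda)=0}e^{\lambda t}\,\frac{\psi_\lambda(x)\psi_\lambda(r)}{\|\psi_\lambda\|^2}
\]
converges absolutely and uniformly on $[0,A]^2$ for each $t>0$. The lemma thus gives $u(t)=\langle K_t(\cdot,r),h\rangle$. Now $h$ is arbitrary, $\Pr(\T=t)=0$, and $0<R_t^r<A$ on $\{\T>t\}$. Hence $p_\theta(x,t|r)=\m(x)K_t(x,r)$.

Finally, the first equality in \eqref{eq:norm} and \eqref{eq:psi} give $\|\psi_\lambda\|^2=\partial_bW_{1-\theta,b}(z)\,\partial_zW_{1-\theta,b}(z)/\xi$ at $b=\xi/2$, $z=1/A$. Restoring $\mu$, and with the conventions of the theorem,
\[
p_\theta(x,t|r)=\frac{\mu^2}2\Bigl(\frac rx\Bigr)^{1-\theta}e^{\frac1{\mu^2r}-\frac1{\mu^2x}}
\sum_{\xi\in\Xi_\theta}e^{\frac{\mu^2t}8(\xi^2-1)}\,
\frac{\xi\,W_{1-\theta,\xi/2}(z_x)\,W_{1-\theta,\xi/2}(z_r)}
{\bigl[\partial_bW_{1-\theta,b}(z)\,\partial_zW_{1-\theta,b}(z)\bigr]_{b=\xi/2,\;z=z_A}} .
\]
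\end{remark}

\section{Conclusion}\label{sec:concl}

Both survival functions of the GSR stopping time follow from one martingale, one instance of Green's identity, and two rough estimates. The upper bound \eqref{eq:growth} makes the Laplace transform a quotient of entire functions of order less than one. The lower bound \eqref{eq:lower} makes its residue series converge. Lemma~\ref{lem:inv} then identifies the series with the survival function, so completeness of the eigenfunctions never has to be assumed or established beforehand.

\section*{References}
{\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{1pt}}
\item Banerjee, S. and Polunchenko, A. S. (2023). More On the Quasi-Stationary Distribution of the Shiryaev--Roberts Diffusion, arXiv:2310.19769.
\item Campolieti, G. and Sui, Y. (2025). Last Hitting Time Distributions for Solvable Diffusions, arXiv:2511.03037.
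\item Darling, D. A. and Siegert, A. J. F. (1953). The First Passage Problem for a Continuous Markov Process, \emph{Annals of Mathematical Statistics} 24: 624--639.
\item Ferreiro-Castilla, A. and Utzet, F. (2009). Inversion of Analytic Characteristic Functions and Infinite Convolutions of Exponential and Laplace Densities, preprint, Centre de Recerca Matem\`atica.
\item Gohberg, I. C. and Krein, M. G. (1969). \emph{Introduction to the Theory of Linear Nonselfadjoint Operators}, Providence: American Mathematical Society.
\item Kent, J. T. (1980). Eigenvalue Expansions for Diffusion Hitting Times, \emph{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete} 52: 309--319.
\item Lagarias, J. C. (2009). The Schr\"odinger Operator with Morse Potential on the Right Half Line, arXiv:0712.3238.
\item Linetsky, V. (2004). Lookback Options and Diffusion Hitting Times: A Spectral Expansion Approach, \emph{Finance and Stochastics} 8: 373--398.
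\item Moustakides, G. V., Polunchenko, A. S., and Tartakovsky, A. G. (2011). A Numerical Approach to Performance Analysis of Quickest Change-Point Detection Procedures, \emph{Statistica Sinica} 21: 571--596.
\item Olver, F. W. J., Lozier, D. W., Boisvert, R. F., and Clark, C. W., eds. (2010). \emph{NIST Handbook of Mathematical Functions}, Cambridge: Cambridge University Press.
\item Polunchenko, A. S. (2016). Exact Distribution of the Generalized Shiryaev--Roberts Stopping Time Under the Minimax Brownian Motion Setup, arXiv:1601.04262.
\item Polunchenko, A. S. (2017). Asymptotic Exponentiality of the First Exit Time of the Shiryaev--Roberts Diffusion with Constant Positive Drift, arXiv:1702.08900.
\item Roberts, S. W. (1966). A Comparison of Some Control Chart Procedures, \emph{Technometrics} 8: 411--430.
\item Shiryaev, A. N. (1963). On Optimum Methods in Quickest Detection Problems, \emph{Theory of Probability and Its Applications} 8: 22--46.
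\item Shiryaev, A. N. (1978). \emph{Optimal Stopping Rules}, New York: Springer.
\item Titchmarsh, E. C. (1939). \emph{The Theory of Functions}, 2nd edition, Oxford: Oxford University Press.
\end{list}}

\end{document}
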